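\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,dsfont,amsthm,cite}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Rs}{R^*_{\mathrm{str}}}

\title{A Doubly Logarithmic Threshold for One-Shot Secret Sharing over Classical-Quantum Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

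\begin{document}
\maketitle

\begin{abstract}
We study the sharing of a classical secret among $L$ users over a classical-quantum broadcast channel, for a monotone access structure with a total of $K\le 2^L$ minimal authorized and maximal unauthorized sets. The one-shot achievable rate of Welling, Chou, and Yener has smoothing parameters exponentially small in $L$ and an additive loss of at least $4L$ bits. We prove an achievable rate in which neither the smoothing nor the loss depends on the access structure, provided that the information available to every authorized set exceeds $\log\log K+O(1)$. Above this threshold, the rate matches a converse up to a slack in the smoothing and a constant that depends only on the slack. For every access structure, the threshold is optimal up to an additive constant in the worst case over channels, for error and leakage below $1/8$. If the guarantees must hold for each value of the secret, an additive loss of $\log\log K+O(1)$ is sufficient and, in the same sense, necessary. When the users' outputs are independent given the codeword, and error plus leakage is bounded away from one, $\log\log K$ can be replaced by $\log\log(L+1)$ in both results. Finally, for $n$ channel uses we give an achievable second-order rate whose remainder is independent of the number of users, the access structure, and the output dimensions.
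\end{abstract}

\section{Introduction}
Secret sharing allows a dealer to give shares to a group of users so that authorized sets of users can reconstruct a secret and all other sets learn nothing about it. Threshold schemes go back to \cite{blakley,shamir}, and schemes for general monotone access structures to \cite{ito,benaloh}. In \cite{zou}, the private links of these schemes are replaced by a noisy broadcast channel, and the problem is related to the compound wiretap channel \cite{liang}.

Welling, Chou, and Yener \cite{wcy} consider this model over a classical-quantum broadcast channel. Their main theorem is a one-shot achievable rate, given by a difference of smooth entropies. Its error term is a sum over all $2^L$ sets of users. For a target error $\epsilon$, the smoothing parameters are therefore below $2^{-L}\epsilon$ and the rate loses at least $4L$ bits. The converse in \cite{wcy} has smoothing parameters of order $\sqrt\epsilon$ and no such loss. This paper determines how much of the dependence on the access structure is necessary.

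For one receiver and one eavesdropper, one-shot bounds are given in \cite{renes,rsw,wilde17} and sharpened in \cite{chenggao,wilde26}; see also \cite{regula} for privacy amplification. Classical compound wiretap channels are treated in one shot in \cite{liuli}. The work closest to ours is that of Sen \cite{sen}, who handles one receiver and $t$ quantum eavesdroppers with McDiarmid's inequality. The rate in \cite[Th.~2]{sen} is stated with a loss of $4\epsilon^{-2}\log t$, although the underlying concentration bound supports a doubly logarithmic loss. Concentration is also used in \cite{ysp} to protect every message on a classical wiretap channel. We build on both ideas.

Let $K$ be the total number of minimal authorized and maximal unauthorized sets. We obtain the following results.
\begin{itemize}
\item An achievable one-shot rate with no penalty for the access structure, valid above a threshold of $\log\log K+O(1)$ bits, where it matches a converse. If the guarantees must hold for every secret, we lose at most $\log\log K+O(1)$ bits. In terms of smooth entropies, our rate exceeds that of \cite[Th.~1]{wcy} by at least $4L$ bits whenever the latter is nonnegative and $\epsilon\le1$.
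\item Matching impossibility results for error and leakage below $1/8$. For every access structure, there are classical channels on which the threshold and the loss cannot be reduced by more than a constant.
\item A threshold and a loss of $\log\log(L+1)+O(1)$ for outputs that are independent given the codeword, when error plus leakage is bounded away from one. This follows from a structural bound on $K$, whose proof uses the monotonicity of the access structure.
\item An achievable second-order rate for $n$ channel uses, with a remainder that is uniform in the channel, the number of users, and the access structure.
\end{itemize}

Sections~\ref{sec:notation} and~\ref{sec:problem} give the notation and the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:support} collects three lemmas. Achievability is proved in Section~\ref{sec:ach}, the converse and impossibility results in Section~\ref{sec:conv}, and the result for independent outputs in Section~\ref{sec:prod}. Section~\ref{sec:conclusion} concludes, and the appendices contain the remaining proofs.

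\section{Notation and Preliminaries}\label{sec:notation}
Alphabets are finite and Hilbert spaces are finite dimensional. We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $[1:m]\triangleq\{1,\dots,m\}$. A \emph{test} is an operator $0\le T\le\id$. The positive part of a Hermitian operator $H$ is $H_+$, so that $\Tr H_+=\max_T\Tr[TH]$. For $A,B\ge0$, define
\begin{align}
\err(A,B)\triangleq\min_T\big\{\Tr[(\id-T)A]+\Tr[TB]\big\}=\Tr A-\Tr(A-B)_+ .
\end{align}
The minimum is attained by the projector onto the support of $(A-B)_+$. The function $\err$ is jointly concave, positively homogeneous, nondecreasing in each argument, and additive over direct sums.

Let $\psi_{UY}=\sum_uP(u)|u\rangle\langle u|\otimes\rho^u$ and $\psi=\sum_uP(u)\rho^u$. For $\epsilon,\delta\in[0,1)$, define
\begin{align}
I_H^\epsilon(U;Y)&\triangleq-\log\min\Big\{\sum_uP(u)\Tr[T_u\psi]:\sum_uP(u)\Tr[T_u\rho^u]\ge1-\epsilon\Big\},\\
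I_{\max}^\delta(U;Y)&\triangleq\log\min\Big\{\gamma\ge1:\min_\sigma\sum_uP(u)\Tr(\rho^u-\gamma\sigma)_+\le\delta\Big\},
\end{align}
where the $T_u$ are tests and $\sigma$ is a state. The first quantity is the hypothesis testing mutual information. The second is a max-information with the smoothing of \cite{datta,regula}.

The smooth entropies are those of \cite{wcy}. Call a subnormalized state $\tilde\rho$ \emph{$\mu$-close} to a state $\rho$ if $\|\sqrt\rho\sqrt{\tilde\rho}\|_1^2\ge1-\mu^2$. Then $H_{\min}^\mu(X|Y)_\rho$ is the largest $h$ such that $\tilde\rho\le2^{-h}\id_X\otimes\sigma_Y$ for some $\mu$-close $\tilde\rho$ and some state $\sigma_Y$. Similarly, $H_{\max}^\mu(X|Y)_\rho$ is the minimum over $\mu$-close $\tilde\rho$ of $\max_{\sigma_Y}\log\|\sqrt{\tilde\rho}\sqrt{\id_X\otimes\sigma_Y}\|_1^2$.

Finally, $H$ and $I$ without subscripts denote von Neumann entropy and mutual information, $D(\rho\|\sigma)\triangleq\Tr[\rho(\log\rho-\log\sigma)]$, $V(\rho\|\sigma)\triangleq\Tr[\rho(\log\rho-\log\sigma)^2]-D(\rho\|\sigma)^2$, and $\Phi$ is the standard normal distribution function.

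\section{Problem Statement}\label{sec:problem}
A classical-quantum broadcast channel $W$ maps $x\in\cX$ to a state $W^x$ on $Y_1\cdots Y_L$. A set of users $\cD\subseteq[1:L]$ holds the system $Y_\cD$, in the reduced state $W^x_\cD$. The access structure $\bA\subseteq2^{[1:L]}$ is closed under taking supersets, contains $[1:L]$, and does not contain $\emptyset$. Its members are \emph{authorized}, and the members of $\bB\triangleq2^{[1:L]}\setminus\bA$ are \emph{unauthorized}. Let $\bA^*$ be the family of minimal authorized sets, let $\bB^*$ be the family of maximal unauthorized sets, and put
\begin{align}
K\triangleq|\bA^*|+|\bB^*|.
\end{align}
Then $0\le\log\log K\le\log L$. For the majority access structure, $\log\log K=\log L-o(1)$.

\subsection{One-shot Regime}
\begin{definition}
An $M$-code consists of
\begin{itemize}
\item a secret set $[1:M]$;
\item a randomized encoder $\Enc(x|s)$, which induces the states $\rho^{\Enc(s)}_\cD\triangleq\sum_x\Enc(x|s)W^x_\cD$;
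\item for each $\cA\in\bA$, a measurement $\{\Lambda^s_\cA\}_{s\in[1:M]}$ on $Y_\cA$.
\end{itemize}
Its rate is $\log M$. The dealer and the users share no randomness.
\end{definition}

\begin{definition}
An $M$-code is $(\epsilon,\delta)$-good if there are states $\sigma_\cB$ such that
\begin{align}
\max_{\cA\in\bA}\frac1M\sum_s\Tr\big[(\id-\Lambda^s_\cA)\rho_\cA^{\Enc(s)}\big]&\le\epsilon,&&\textnormal{(Reliability)}\\
\max_{\cB\in\bB}\frac1M\sum_s\frac12\big\|\rho_\cB^{\Enc(s)}-\sigma_\cB\big\|_1&\le\delta.&&\textnormal{(Security)}
\end{align}
It is strongly $(\epsilon,\delta)$-good if this holds with both averages over $s$ replaced by maxima. The largest rates of such codes are denoted by $R^*(\epsilon,\delta)$ and $\Rs(\epsilon,\delta)$, respectively.
\end{definition}

We call the two summands the \emph{error} and the \emph{leakage} of the secret $s$. An $\epsilon$-good code in the sense of \cite{wcy} is an $(\epsilon,\epsilon/2)$-good code. Since users can discard systems, it suffices to check reliability on $\bA^*$ and security on $\bB^*$. Rate $0$ is always achievable.

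An \emph{input ensemble} is a distribution $P$ with full support on a finite set $\cU$, together with a conditional distribution $P_{X|U}$. It defines the states $\rho^u_\cD\triangleq\sum_xP_{X|U}(x|u)W^x_\cD$ and $\psi_\cD\triangleq\sum_uP(u)\rho^u_\cD$, and the quantities
\begin{align}
a_\epsilon\triangleq\min_{\cA\in\bA}I_H^\epsilon(U;Y_\cA),\qquad b_\delta\triangleq\max_{\cB\in\bB}I_{\max}^\delta(U;Y_\cB)\ge0 .
\end{align}

\subsection{Asymptotic Regime}
For $n$ channel uses, the same definitions are applied to $W^{\otimes n}$. We write $\Rs(n,\epsilon,\delta)$ for the largest value of $\frac1n\log M$ over strongly $(\epsilon,\delta)$-good codes.

\section{Results}\label{sec:results}
Our main result is the following achievability bound.

\begin{theorem}\label{thm:main}
Fix a classical-quantum broadcast channel, a monotone access structure, and an input ensemble. Let $\epsilon,\delta\in[0,1)$ and $\eta\in(0,1)$.
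\begin{enumerate}
\item[(i)] If $a_\epsilon\ge\log\log K+3\log\frac1\eta+7$, then
\begin{align}
R^*(\epsilon+\eta,\delta+\eta)\ge a_\epsilon-b_\delta-3\log\frac1\eta-7.\label{eq:main}
\end{align}
\item[(ii)] With no condition on $a_\epsilon$,
\begin{align}
\Rs(\epsilon+\eta,\delta+\eta)\ge a_\epsilon-\max\{b_\delta,\log\log K\}-3\log\frac1\eta-12.\label{eq:mainstrong}
\end{align}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:ach}.
\end{IEEEproof}

In (i), $K$ appears only in the hypothesis, which holds in particular when the right side of \eqref{eq:main} is at least $\log L$. The standard converse argument for wiretap channels \cite{rsw,wilde17} shows that \eqref{eq:main} is tight.

\begin{theorem}\label{thm:conv}
Let $\Gamma(\epsilon,\delta)$ be the supremum of $a_\epsilon-b_\delta$ over input ensembles. Then $R^*(\epsilon,\delta)\le\Gamma(\epsilon,\delta)$ for $\epsilon,\delta\in[0,1)$. Hence, if $0<\eta<1-\max\{\epsilon,\delta\}$ and $\Gamma(\epsilon,\delta)>\log\log K+3\log\frac1\eta+7$, then
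\begin{align}
\Gamma(\epsilon,\delta)-3\log\frac1\eta-7\le R^*(\epsilon+\eta,\delta+\eta)\le\Gamma(\epsilon+\eta,\delta+\eta).
\end{align}
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:conv}.
\end{IEEEproof}

The construction behind Theorem~\ref{thm:main} also gives a bound of the same form as \cite[Th.~1]{wcy}.

\begin{corollary}\label{cor:entropy}
Let $\epsilon\in(0,1]$, let $P_X$ be an input distribution, and let $\psi=\sum_xP_X(x)|x\rangle\langle x|\otimes W^x$. Put
\begin{align}
R\triangleq\min_{\cB\in\bB}H_{\min}^{\sqrt\epsilon/4}(X|Y_\cB)_\psi-\max_{\cA\in\bA}H_{\max}^{\sqrt\epsilon/4}(X|Y_\cA)_\psi-4\log\frac1\epsilon-12.\label{eq:cor}
\end{align}
If $R\ge\log\log K$, then $R^*(\epsilon,\epsilon/2)\ge R$.
\end{corollary}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:cor}.
\end{IEEEproof}

For comparison, the rate in \cite[Th.~1]{wcy} is
\begin{align}
\min_{\cB\in\bB}H_{\min}^{\epsilon'}(X|Y_\cB)_\psi-\max_{\cA\in\bA}H_{\max}^{\epsilon_1}(X|Y_\cA)_\psi-\zeta-2\log\frac1{\epsilon_2}-2\log(|\bA|+1)-6,\label{eq:wcy}
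\end{align}
where $\epsilon_1,\epsilon_2,\zeta>0$, $\epsilon'=\epsilon_1(|\bA|+1)+\epsilon_2$, and $\epsilon=|\bA|(3\epsilon'+2^{-\zeta/2-1})+|\bB|(4\epsilon'+2^{-\zeta/2})$. Thus $\epsilon\ge2^L(3\epsilon'+2^{-\zeta/2-1})$. For $\epsilon\le1$, both smoothing parameters in \eqref{eq:wcy} are therefore at most $2^{-L}\epsilon/3\le\sqrt\epsilon/4$. The inequality of arithmetic and geometric means gives $\epsilon^2\ge6\cdot4^L\epsilon_22^{-\zeta/2}$, so the additive loss in \eqref{eq:wcy} exceeds $4\log\frac1\epsilon+4L+13$. Consequently, \eqref{eq:cor} exceeds \eqref{eq:wcy} by at least $4L$, and the hypothesis of Corollary~\ref{cor:entropy} holds whenever \eqref{eq:wcy} is nonnegative.

The remaining dependence on $K$ cannot be removed.

\begin{theorem}\label{thm:sharp}
Fix any monotone access structure with $K\ge16$, and let $\epsilon,\delta<1/8$. In both statements below, $U=X$ is uniform.
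\begin{enumerate}
\item[(i)] There is a classical broadcast channel for which both $a_0-b_0$ and $\min_{\cB\in\bB}H^0_{\min}(X|Y_\cB)-\max_{\cA\in\bA}H^0_{\max}(X|Y_\cA)$ are at least $\log\log K-4$, but $R^*(\epsilon,\delta)=0$.
\item[(ii)] For every integer $J\ge1$ and every $\alpha\in(0,1)$, there is a classical broadcast channel for which $a_\alpha-b_0\ge\log J+\log\log K-4$, but $\Rs(\epsilon,\delta)\le\log J+\log(6/\alpha)$.
\end{enumerate}
If every nonempty set is authorized, so that $K=L+1$, the outputs of these channels can be taken independent given the input.
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:conv}.
\end{IEEEproof}

Thus $\log\log K$ acts as a threshold for a uniform secret, and as a loss that persists at arbitrarily large rates for a worst-case secret. The next theorem shows that either can be much larger than $\log\log L$ only if the users' outputs are correlated given $U$. It applies with $U=X$ to every channel whose noise acts independently on the users.

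\begin{theorem}\label{thm:prod}
For every $\theta\in(0,1]$ there is a constant $c_\theta$ with the following property. Suppose that $\epsilon+\delta\le1-\theta$ and that $\rho^u_{[1:L]}=\bigotimes_l\rho^u_{\{l\}}$ for all $u\in\cU$.
\begin{enumerate}
\item[(i)] If $a_\epsilon-b_\delta\ge c_\theta$, then $K\le(L+1)^{b_\delta+c_\theta}$.
\item[(ii)] Let $\eta\in(0,1)$ and $\lambda\triangleq\log\log(L+1)+3\log\frac1\eta+c_\theta$. Then \eqref{eq:main} holds whenever $a_\epsilon-b_\delta\ge\lambda$, and in all cases $\Rs(\epsilon+\eta,\delta+\eta)\ge a_\epsilon-b_\delta-\lambda$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:prod}.
\end{IEEEproof}

By the last sentence of Theorem~\ref{thm:sharp}, the term $\log\log(L+1)$ is optimal up to an additive constant, in the worst case over channels and access structures. For repeated channel uses, permutation symmetry removes the dependence on $L$ altogether.

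\begin{theorem}\label{thm:second}
For $\epsilon,\delta\in(0,1)$ and $k\ge1$, there is a constant $c=c(k,\epsilon,\delta)$ with the following property. Let $n\ge2$. For every $L$, every channel, every monotone access structure, and every input ensemble with $|\cU|=k$ and all $nP(u)$ integers,
\begin{align}
\Rs(n,\epsilon,\delta)\ge\min_{\cA\in\bA}\Big[I(U;Y_\cA)+\sqrt{\tfrac{V_\cA}n}\,\Phi^{-1}(\epsilon)\Big]-\max_{\cB\in\bB}\Big[I(U;Y_\cB)-\sqrt{\tfrac{V_\cB}n}\,\Phi^{-1}(\delta)\Big]-c\,\frac{\log n}n,\label{eq:second}
\end{align}
where $V_\cD\triangleq\sum_uP(u)V(\rho^u_\cD\|\psi_\cD)$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:second}.
\end{IEEEproof}

In \cite[Th.~3]{wcy}, $\Phi^{-1}$ is evaluated at points below $2^{-L}$, where its magnitude is at least of order $\sqrt L$. For one receiver and one eavesdropper, Gaussian terms of the form in \eqref{eq:second} appear in \cite{ysp,chenggao,wilde26}. What Theorem~\ref{thm:second} adds is that they hold for all sets at once, with a remainder independent of their number and of the output dimensions.

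\section{Supporting Results}\label{sec:support}
\subsection{Soft Covering}
Consider states $\rho^u$, a distribution $P$ with full support, and $\psi=\sum_uP(u)\rho^u$. The next lemma is a covering analogue of the leftover hash lemma of \cite{regula}. Its proof extracts one observable per input from the optimal test, as in \cite[Lem.~3.2]{wilde26}. We need a version with input-dependent weights that assumes only a bound on variances.

\begin{lemma}\label{lem:cover}
Let $\kappa>0$ and $\nu:\cU\to(0,\infty)$. Let $\xi$ be a random nonnegative function on $\cU$ such that $\E\xi=P$ and, for every real function $f$,
\begin{align}
\Var\Big[\sum_uf(u)\xi(u)\Big]\le\kappa^2\sum_u\frac{P(u)f(u)^2}{\nu(u)}.\label{eq:var}
\end{align}
Then, for every state $\sigma$,
\begin{align}
\E\Tr\Big(\sum_u\xi(u)\rho^u-\psi\Big)_+\le\sum_uP(u)\Tr\big(\rho^u-\nu(u)\sigma\big)_++\frac\kappa2.\label{eq:cover}
\end{align}
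\end{lemma}
\begin{IEEEproof}
Let $T$ be the random projector onto the support of the positive part on the left, and let $\bar T=\E T$. Define $H_u\triangleq\E[\xi(u)T]/P(u)-\bar T$. Then $H_u\le\id$, and the left side of \eqref{eq:cover} equals $\sum_uP(u)\Tr[\rho^uH_u]$.

By \eqref{eq:var}, the centered variables $\chi_u\triangleq\kappa^{-1}\sqrt{\nu(u)/P(u)}\,(\xi(u)-P(u))$ have covariance matrix at most the identity. They therefore satisfy Bessel's inequality $\sum_u|\E[\chi_ug]|^2\le\E|g|^2$ for every complex random variable $g$. Applying it to each entry of $(T-\bar T)\sqrt\sigma$ and summing gives
\begin{align}
\sum_uP(u)\nu(u)\Tr[\sigma H_u^2]\le\kappa^2\Tr[\sigma(\bar T-\bar T^2)]\le\kappa^2/4.\label{eq:bessel}
\end{align}
The operator $G_u\triangleq(H_u-\frac\kappa4\id)_+$ is a test. It satisfies $H_u\le\frac\kappa4\id+G_u$, and also $G_u\le H_u^2/\kappa$, because $h-\kappa/4\le h^2/\kappa$ for real $h$. Hence
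\begin{align}
\Tr[\rho^uH_u]\le\frac\kappa4+\Tr\big(\rho^u-\nu(u)\sigma\big)_++\frac{\nu(u)}\kappa\Tr[\sigma H_u^2].
\end{align}
Averaging over $u$ and using \eqref{eq:bessel} proves the lemma.
\end{IEEEproof}

\subsection{Decoding}
We use Cheng's bound for the pretty good measurement.
\begin{lemma}[\cite{cheng}]\label{lem:pack}
Let $A_1,\dots,A_N\ge0$, $G=\sum_iA_i$, and $\Lambda_i=G^{-1/2}A_iG^{-1/2}$, with inverses taken on the support. Then $\Tr[(\id-\Lambda_i)A_i]\le\err(A_i,G-A_i)$ for every $i$.
\end{lemma}

\subsection{Concentration}
The following is a standard variance-sensitive form of the bounded differences inequality; see \cite{mcdiarmid}.
\begin{lemma}\label{lem:conc}
Let $F$ be a real function of independent finite-valued random variables $\omega_1,\dots,\omega_N$. Suppose that for each $i$ there is a function $F_i$ not depending on $\omega_i$ with $|F-F_i|\le c_i(\omega_i)$. If $v>0$, $c_i\le v$ for all $i$, and $\sum_i\E[c_i^2]\le v$, then for $\kappa\in(0,1]$,
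\begin{align}
\Pr[F>\E F+2\kappa]<e^{-\kappa^2/v}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $D_i=\E[F-F_i\mid\omega_{\le i}]$, so that $|D_i|\le c_i(\omega_i)$. The $i$th increment of the Doob martingale of $F$ is $\Delta_i=D_i-\E[D_i\mid\omega_{<i}]$. Put $t=\kappa/v$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E[e^{t\Delta_i}\mid\omega_{<i}]\le e^{t^2\E[c_i^2]}$. Thus $\E e^{t(F-\E F)}\le e^{t^2v}$. Markov's inequality, which is strict for a strict tail event of a positive random variable, completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:ach}
\subsection{Overview}
We draw a random codebook in which every codeword has a weight and is labeled by a secret. For each set of users, we bound the error or leakage by a quantity that changes little when one codeword is deleted. For authorized sets, this requires the optimal decoder; the pretty good measurement serves only to bound the mean. After averaging over the secret, the concentration improves with the size of the whole codebook, so the union bound over $K$ sets costs no rate.

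The weights let us treat Theorem~\ref{thm:main} and Corollary~\ref{cor:entropy} together, through the following lemma.

\begin{lemma}\label{lem:code}
Fix an input ensemble, an integer $M\ge1$, $\kappa\in(0,1]$, and $\nu:\cU\to[\nu_0,\infty)$ with $\nu_0\ge1$. Define
\begin{align}
\bar\epsilon\triangleq\max_{\cA\in\bA}\sum_uP(u)\,\err\big(\rho_\cA^u,M\kappa^{-2}\nu(u)\psi_\cA\big),\qquad
\bar\delta\triangleq\max_{\cB\in\bB}\min_\sigma\sum_uP(u)\Tr\big(\rho_\cB^u-\nu(u)\sigma\big)_+.
\end{align}
\begin{enumerate}
\item[(i)] If $M\nu_0\ge\ln K$, there is an $(\bar\epsilon+3\kappa,\bar\delta+3\kappa)$-good $M$-code.
\item[(ii)] If $\nu_0\ge\ln(4K)$, there is a strongly $(\bar\epsilon+7\kappa,\bar\delta+3\kappa)$-good code with more than $M/2$ secrets.
\end{enumerate}
\end{lemma}

\subsection{Coding Scheme}
Let $w(u)\triangleq\kappa^2/\nu(u)$, and add a null symbol $\perp$ with $w(\perp)=0$. Fix an integer $N\ge M\sum_uP(u)/w(u)$. Draw $U_1,\dots,U_N,S_1,\dots,S_N$ independently, with $S_i$ uniform on $[1:M]$ and
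\begin{align}
\Pr[U_i=u]=\frac{MP(u)}{Nw(u)},\qquad u\in\cU.
\end{align}
With the remaining probability, $U_i=\perp$. Write $w_i=w(U_i)$, and read terms with $w_i=0$ as zero. Define
\begin{align}
\xi_s(u)\triangleq\sum_iw_i\mathbf 1\{U_i=u,S_i=s\},\qquad\Omega_s\triangleq\sum_u\xi_s(u),\qquad d_s\triangleq(1-\Omega_s)_+.
\end{align}
To encode $s$, the dealer picks an index $i$ with $S_i=s$ with probability $w_i/\Omega_s$, and sends $X\sim P_{X|U}(\cdot|U_i)$. If $\Omega_s=0$, a fixed input is sent.

For $\cA\in\bA^*$, choose operators $\Lambda_i\ge0$ with $\sum_i\Lambda_i\le\id$, as functions of $U_1,\dots,U_N$ only, that minimize
\begin{align}
F_\cA\triangleq\frac1M\sum_iw_i\varepsilon_{\cA,i},\qquad\text{where }\varepsilon_{\cA,i}\triangleq\Tr\big[(\id-\Lambda_i)\rho_\cA^{U_i}\big].
\end{align}
The set $\cA$ outputs $S_i$ on outcome $i$, and an arbitrary secret on the remaining outcome $\id-\sum_i\Lambda_i$.

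\subsection{Analysis}
We have $\E\xi_s=P$. By independence, $\Var[\sum_uf(u)\xi_s(u)]\le\sum_uP(u)w(u)f(u)^2$, which is \eqref{eq:var}. Taking $f=1$ gives
\begin{align}
\E d_s=\tfrac12\E|\Omega_s-1|\le\kappa/2.\label{eq:ds}
\end{align}
If $\Omega_s>0$ and $t_i\in[0,1]$, then
\begin{align}
\frac1{\Omega_s}\sum_{i:S_i=s}w_it_i\le\sum_{i:S_i=s}w_it_i+d_s.\label{eq:norm}
\end{align}
If $\Omega_s=0$, then $d_s=1$, and the bounds below on the error and leakage of $s$ hold trivially.

\subsubsection{Reliability}
By \eqref{eq:norm}, the error of $s$ at $\cA$ is at most $F_{\cA,s}+d_s$, where $F_{\cA,s}\triangleq\sum_{i:S_i=s}w_i\varepsilon_{\cA,i}$. The average of $F_{\cA,s}$ over $s$ is $F_\cA$, and
\begin{align}
\E F_\cA\overset{(a)}\le\frac1M\sum_i\E\,\err\Big(w_i\rho_\cA^{U_i},\sum_{j\ne i}w_j\rho_\cA^{U_j}\Big)
\overset{(b)}\le\sum_u\frac{P(u)}{w(u)}\err\big(w(u)\rho_\cA^u,M\psi_\cA\big)\overset{(c)}\le\bar\epsilon,\label{eq:rel}
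\end{align}
where $(a)$ is Lemma~\ref{lem:pack}, $(b)$ uses concavity and monotonicity with $\E\sum_{j\ne i}w_j\rho_\cA^{U_j}\le M\psi_\cA$, and $(c)$ uses homogeneity.

\subsubsection{Security}
Take $\sigma_\cB=\psi_\cB$. Applying \eqref{eq:norm} with $t_i=\Tr[T\rho_\cB^{U_i}]$ and maximizing over tests $T$ shows that the leakage of $s$ to $\cB$ is at most $G_{\cB,s}+d_s$, where
\begin{align}
G_{\cB,s}\triangleq\Tr\Big(\sum_u\xi_s(u)\rho_\cB^u-\psi_\cB\Big)_+.
\end{align}
Lemma~\ref{lem:cover} and \eqref{eq:ds} give
\begin{align}
\E[G_{\cB,s}+d_s]\le\bar\delta+\kappa.\label{eq:sec}
\end{align}

\subsubsection{Encoder/Decoders Selection}
We apply Lemma~\ref{lem:conc} with $\omega_i=(U_i,S_i)$, and obtain $F_i$ by setting $U_i=\perp$. Restoring the $i$th codeword has the following effects.
\begin{itemize}
\item The minimum $F_\cA$ increases by an amount in $[0,w_i/M]$, since the objective does so for every measurement.
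\item For $s=S_i$, $G_{\cB,s}$ increases and $d_s$ decreases, each by an amount in $[0,w_i]$. For other $s$, both are unchanged.
\end{itemize}
Moreover, $w_i\le\kappa^2/\nu_0$ and $\sum_i\E[w_i^2]=M\sum_uP(u)w(u)\le M\kappa^2/\nu_0$.

For Lemma~\ref{lem:code}(i), consider the $K$ random variables
\begin{align}
F_\cA+\frac1M\sum_sd_s\quad(\cA\in\bA^*),\qquad\frac1M\sum_s(G_{\cB,s}+d_s)\quad(\cB\in\bB^*).
\end{align}
Each satisfies Lemma~\ref{lem:conc} with $c_i=w_i/M$ and $v=\kappa^2/(M\nu_0)$. Each therefore exceeds its mean by more than $2\kappa$ with probability less than $e^{-M\nu_0}\le1/K$. For some codebook none of them does. By \eqref{eq:ds}, \eqref{eq:rel}, and \eqref{eq:sec}, this codebook is $(\bar\epsilon+3\kappa,\bar\delta+3\kappa)$-good.

For Lemma~\ref{lem:code}(ii), we use the random labels to spread the decoding errors over the secrets, as in \cite[Th.~9]{ysp}. Fix $s$ and consider the events
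\begin{align}
&\{d_s>3\kappa\},\qquad\{G_{\cB,s}+d_s>\bar\delta+3\kappa\}\quad(\cB\in\bB^*),\label{eq:ev1}\\
&\{F_\cA>\bar\epsilon+2\kappa\},\qquad\{F_\cA\le1,\ F_{\cA,s}>F_\cA+2\kappa\}\quad(\cA\in\bA^*).\label{eq:ev2}
\end{align}
Each has probability less than $e^{-\nu_0}$ by Lemma~\ref{lem:conc} with $v=\kappa^2/\nu_0$. For \eqref{eq:ev1}, take $c_i=w_i\mathbf 1\{S_i=s\}$. For the first event in \eqref{eq:ev2}, take $c_i=w_i/M$. For the second, condition on $U_1,\dots,U_N$ with $F_\cA\le1$. Then $F_{\cA,s}$ has mean $F_\cA$ and is the sum of the independent terms $c_i=w_i\varepsilon_{\cA,i}\mathbf 1\{S_i=s\}$, which satisfy $c_i\le v$ and $\sum_i\E[c_i^2]\le vF_\cA\le v$.

There are at most $2K$ events, so with probability greater than $1/2$ none occurs. In that case the leakage of $s$ is at most $\bar\delta+3\kappa$. Its error is at most $\bar\epsilon+7\kappa$: this follows from \eqref{eq:ev1} and \eqref{eq:ev2} if $\bar\epsilon+2\kappa\le1$, and is trivial otherwise. Some codebook has more than $M/2$ such secrets. We keep them, and let the decoders output an arbitrary retained secret in place of a discarded one. This proves Lemma~\ref{lem:code}.

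\subsubsection{Achievable Rate}
Write $a=a_\epsilon$ and $b=b_\delta$, and let $\nu$ be a constant $\nu_0\ge2^b$. Then $\bar\delta\le\delta$, and the tests that define $I_H^\epsilon$ give
\begin{align}
\bar\epsilon\le\epsilon+M\kappa^{-2}\nu_02^{-a}.
\end{align}
We take $M=\lfloor\kappa^32^a/\nu_0\rfloor$, so that $\bar\epsilon\le\epsilon+\kappa$. Let $R$ be the right side of \eqref{eq:main} or \eqref{eq:mainstrong}, as appropriate. We may assume that $R>0$.

For (i), let $\kappa=\eta/4$ and $\nu_0=2^b$. Then $M=\lfloor2^{R+1}\rfloor\ge2^R$. By hypothesis $M\nu_0\ge2^{R+b}\ge\log K$, so Lemma~\ref{lem:code}(i) gives \eqref{eq:main}.

For (ii), let $\kappa=\eta/8$ and $\nu_0=\max\{2^b,3\log K\}\ge\ln(4K)$. Lemma~\ref{lem:code}(ii) gives a strongly $(\epsilon+\eta,\delta+\eta)$-good code with at least $(M+1)/2\ge\kappa^32^a/(2\nu_0)\ge2^R$ secrets. This proves \eqref{eq:mainstrong}.

\section{Proofs of Theorems~\ref{thm:conv} and~\ref{thm:sharp}}\label{sec:conv}
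\subsection{Proof of Theorem~\ref{thm:conv}}
Given an $(\epsilon,\delta)$-good $M$-code, let $U$ be the uniform secret and let $P_{X|U}$ be the encoder. The tests $T_s=\Lambda^s_\cA$ are feasible for $I_H^\epsilon(U;Y_\cA)$, and $\frac1M\sum_s\Tr[T_s\psi_\cA]=\frac1M$. Thus $a_\epsilon\ge\log M$. The security condition says that $\gamma=1$ is feasible for every $I_{\max}^\delta(U;Y_\cB)$, so $b_\delta=0$. Hence $\log M\le\Gamma(\epsilon,\delta)$. The second claim follows by applying Theorem~\ref{thm:main}(i) to ensembles that approach the supremum, since $b_\delta\ge0$.

\subsection{Proof of Theorem~\ref{thm:sharp}}
Let $m\triangleq\lfloor\frac13\log(K/2)\rfloor\ge1$. Then $2^{3m}\le K/2$ and $\log K<3m+4\le7m$, so $\log m-1\ge\log\log K-4$. The input is $x=(x_1,x_2)\in[1:m]\times[1:J]$, with $J=1$ in part (i).

We specify a channel by assigning classical outputs $Z_\cD$ to some nonempty sets $\cD$. The channel draws these outputs independently given $x$. As in \cite{ito,benaloh}, it splits each $Z_\cD$ into uniformly random bit strings with sum $Z_\cD$ modulo $2$, one for each user in $\cD$. The view of a set $\cD'$ is then equivalent to $(Z_\cD)_{\cD\subseteq\cD'}$ together with independent noise.

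For any code with average error at most $\epsilon$, a decoder can be simulated from $X$. There is thus a deterministic map $\hat s:\cX\to[1:M]$ with $\Pr[\hat s(X)\ne S]\le\epsilon$, where $S$ is the uniform secret.

\subsubsection{The case $|\bB^*|\ge K/2$}
Assign functions $f_\cB:[1:m]\to\{0,1\}$ to the sets $\cB\in\bB^*$ so that all $2^m$ functions occur. Put $Z_\cB=f_\cB(x_1)$, and put $Z_\cA=x$ for $\cA\in\bA^*$. Authorized sets see $x$, and unauthorized sets see at most one bit. Hence $a_0\ge\log(mJ)$, $b_0\le1$, $H^0_{\max}(X|Y_\cA)=0$, and $H^0_{\min}(X|Y_\cB)\ge\log(mJ)-1$.

For (i), suppose that $M\ge2$. Some $\cB$ sees the parity of $\hat s(X)$, which equals the parity of $S$ with probability at least $1-\epsilon$. If its view were independent of $S$, this probability would be at most $\lceil M/2\rceil/M\le2/3$. So $\epsilon+\delta\ge1/3$, a contradiction.

For (ii), let $P_s$ be the law of $X_1$ given $S=s$. Every binary function of $X_1$ is seen by some $\cB$, so a strongly good code satisfies $|P_s(E)-P_1(E)|\le2\delta$ for all $E\subseteq[1:m]$. Let $E_s$ be the set of first coordinates of $\hat s^{-1}(s)$. Each $x_1$ lies in at most $J$ of the sets $E_s$, so
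\begin{align}
1-\epsilon\le\frac1M\sum_sP_s(E_s)\le2\delta+\frac JM.
\end{align}
Hence $M\le2J$.

\subsubsection{The case $|\bA^*|\ge K/2$}
We assign outputs only to the sets in $\bA^*$. Unauthorized sets see nothing, so $b_0=0$ and $H^0_{\min}(X|Y_\cB)=\log(mJ)$.

For (i), consider the distributions $Q$ on $[1:m]$ whose values are multiples of $1/(2m)$. There are $\binom{3m-1}{m-1}\le2^{3m}$ of them. Assign one to each $\cA\in\bA^*$ so that all occur. Let $Z_\cA$ be the unordered pair $\{x,X'\}$, where $X'\sim Q_\cA$ is drawn independently. An authorized set learns a list of at most two inputs that contains $x$. So $a_0\ge\log m-1$ and $H^0_{\max}(X|Y_\cA)\le1$.

Take any code with $M\ge2$, and let $\bar P$ be its average input distribution. Since $\sum_x\lceil m\bar P(x)\rceil\le2m$, some $\cA\in\bA^*$ has $Q_\cA\ge\bar P/2$. We may thus generate $X'$ so that, with probability $1/2$, it is the encoding of an independent uniform secret $S'$. Given this event and $S'\ne S$, the joint law of $(S,S',Z_\cA)$ is invariant under exchanging $S$ and $S'$, so the decoder errs with probability at least $1/2$. The average error is at least $\frac14(1-\frac1M)\ge\frac18$, a contradiction.

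For (ii), assign subsets $E_\cA\subseteq[1:m]$ of size at most $\alpha m$ so that all such subsets occur. Let $Z_\cA$ be an erasure symbol if $x_1\in E_\cA$, and $x$ otherwise. The tests $\mathbf 1\{Z_\cA=x\}$ give $a_\alpha\ge\log(mJ)$.

Consider a strongly good code. Fewer than $M/2$ secrets have $\Pr[\hat s(X)\ne s\mid S=s]>1/4$, and fewer than $2J/\alpha$ have $|\hat s^{-1}(s)|>\alpha m/2$. If $M\ge4J/\alpha+2$, then two secrets have neither property. Some $E_\cA$ contains the first coordinates of both of their preimages. Each of the two secrets is then erased at $\cA$ with probability at least $3/4$, so one of them has error at least $3/8$. This is impossible, and hence $M\le6J/\alpha$.

Finally, if every nonempty set is authorized, then the second case applies and $\bA^*$ consists of singletons. The outputs are then independent given $x$.

\section{Proof of Theorem~\ref{thm:prod}}\label{sec:prod}
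We construct a bounded submodular function that increases by at least one whenever an added user makes a set authorized. Such inequalities are familiar for perfect secret sharing \cite{csirmaz}. We then show that each maximal unauthorized set is determined by a small subset, following the fingerprint arguments of \cite{kleitman,gupta}.

Write $a=a_\epsilon$ and $b=b_\delta$. Let $M_0=2^{\lceil8/\theta\rceil}$, $N_0=\lceil2^{b+2}/\theta^2\rceil$, and $c=\lceil8/\theta\rceil+3\log\frac1\theta+5$, so that $M_0N_0\le\frac\theta42^{b+c}$. Assume that $a-b\ge c$.

Draw codewords $u_{s,j}$, for $s\in[1:M_0]$ and $j\in[1:N_0]$, independently from $P$. Send the codeword with a uniform index $(S,S')$, and define
\begin{align}
\phi(\cD)\triangleq\E\,I(SS';Y_\cD),\qquad\partial_l\phi(\cD)\triangleq\phi(\cD\cup\{l\})-\phi(\cD),
\end{align}
where the expectation is over the codebook. Then $\phi(\emptyset)=0$ and $\phi\le b+c$. The product assumption gives $I(SS';Y_\cD)=H(Y_\cD)-\sum_{l\in\cD}H(Y_l|SS')$. By strong subadditivity, $\phi$ is nondecreasing and submodular:
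\begin{align}
\partial_l\phi(\cD')\le\partial_l\phi(\cD)\qquad\text{for }\cD\subseteq\cD'.\label{eq:submod}
\end{align}

Regard $S$ as a secret. By Lemma~\ref{lem:pack} and concavity, its expected error at any authorized set is at most $\epsilon+M_0N_02^{-a}\le\epsilon+\theta/4$. By Lemma~\ref{lem:cover} with $\nu=2^b$ and $\kappa^2=2^b/N_0$, its expected leakage to any unauthorized set is at most $\delta+\theta/4$.

Two states that are classical on $S$ and at trace distance $t$ have conditional entropies $H(S|Y)$ that differ by at most $t\log M_0+2$ \cite[Lem.~2]{winter}. Suppose that $\cD\in\bB$ and $\cD\cup\{l\}\in\bA$. The chain rule, this continuity bound, and Fano's inequality give
\begin{align}
\partial_l\phi(\cD)&\ge\E\big[H(S|Y_\cD)-H(S|Y_\cD Y_l)\big]\nonumber\\
&\ge\Big(1-\delta-\frac\theta4\Big)\log M_0-2-\Big(\epsilon+\frac\theta4\Big)\log M_0-1\ge\frac\theta2\log M_0-3\ge1.\label{eq:jump}
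\end{align}

Let $\cA\in\bA^*$ and add its users one at a time. By \eqref{eq:submod} and \eqref{eq:jump}, adding $l$ increases $\phi$ by at least $\partial_l\phi(\cA\setminus\{l\})\ge1$. So $|\cA|\le b+c$.

Let $\cB\in\bB^*$. Starting from $\cF=\emptyset$, add users $l\in\cB$ with $\partial_l\phi(\cF)\ge1$ until none is left. The final set $\cF$ is unauthorized and has at most $b+c$ elements, and
\begin{align}
\cB\subseteq\bar\cF\triangleq\{l\in[1:L]:\partial_l\phi(\cF)<1\}.
\end{align}
Now add the users of $\bar\cF$ to $\cF$ one at a time. By \eqref{eq:submod}, each step increases $\phi$ by less than one. By \eqref{eq:jump}, the set never becomes authorized. Thus $\bar\cF\in\bB$, and maximality gives $\cB=\bar\cF$. In particular, $\cF$ determines $\cB$.

We have associated distinct sets of size at most $b+c$ with the members of $\bA^*\cup\bB^*$. Hence $K\le(L+1)^{b+c}$, which proves (i) for any $c_\theta\ge c$.

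For (ii), take $c_\theta=c+12$. If $a-b<\lambda$, there is nothing to prove. Otherwise $a-b\ge c$, and the bound on $K$ gives
\begin{align}
\max\{b,\log\log K\}\le b+c+\log\log(L+1).
\end{align}
Both claims now follow from Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}
For a uniform secret, the one-shot rate over a classical-quantum broadcast channel carries no penalty for the access structure above a threshold of $\log\log K+O(1)$ bits. For a worst-case secret, the penalty is at most $\log\log K+O(1)$ bits. At small constant error and leakage, both statements are optimal for every access structure in the worst case over channels. Conditionally independent outputs reduce both to $\log\log(L+1)+O(1)$.

We have not optimized the dependence on the slack $\eta$, for which \cite{wilde26} has finer estimates in the case of a single wiretap channel. Theorem~\ref{thm:second} is an achievability result only. It would also be of interest to extend Theorem~\ref{thm:prod} to weakly correlated outputs.

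\appendices
\section{Proof of Theorem~\ref{thm:second}}\label{app:second}
We select a codebook by conditions that do not involve the channel, and then evaluate its performance with bounds that do not involve the dimension. Channel-independent codebooks were obtained from packing conditions in \cite{hayashi}, and from spectral conditions for private communication in \cite{mhh}.

Let $\cT\subseteq\cU^n$ be the set of sequences of type $P$, and let $p$ be uniform on $\cT$. Let $r\le(n+1)^{k^2}$ be the number of orbits of the symmetric group on $\cT\times\cT$. For $\mathbf u\in\cT$, write $\rho_\cD^{\mathbf u}=\bigotimes_i\rho_\cD^{u_i}$. The state $\bar\rho_\cD\triangleq\sum_{\mathbf u}p(\mathbf u)\rho_\cD^{\mathbf u}$ satisfies $\bar\rho_\cD\le(n+1)^k\psi_\cD^{\otimes n}$, because $P^n(\cT)\ge(n+1)^{-k}$.

\begin{lemma}\label{lem:univ}
For all integers $M,N\ge1$, there is an $M$-code for $W^{\otimes n}$ with the following property. For any $\mathbf u\in\cT$, $t\ge8MNr(n+1)^k$, and $\gamma>0$, every secret has error at most $\err(\rho_\cA^{\mathbf u},t\psi_\cA^{\otimes n})$ at each $\cA\in\bA$, and leakage at most $\Tr(\rho_\cB^{\mathbf u}-\gamma\psi_\cB^{\otimes n})_++\sqrt{r\gamma/N}$ to each $\cB\in\bB$, with $\sigma_\cB=\bar\rho_\cB$.
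\end{lemma}
\begin{IEEEproof}
Draw $\mathbf u_{s,j}$, for $s\in[1:2M]$ and $j\in[1:N]$, independently from $p$. The secret $s$ is encoded by the empirical distribution $\xi_s$ of its $N$ codewords, followed by $P_{X|U}^n$. For each orbit $O\subseteq\cT\times\cT$, and with $\pi$ ranging over coordinate permutations, define
\begin{align}
\Sigma_s\triangleq\frac1{n!}\sum_\pi(\pi\xi_s-p)(\pi\xi_s-p)^{\mathsf T},\qquad
q_s(O)\triangleq\frac1N\sum_j\sum_{(s',j')\ne(s,j)}\mathbf 1\{(\mathbf u_{s,j},\mathbf u_{s',j'})\in O\}.
\end{align}
The positive semidefinite matrix $\Sigma_s$ lies in the commutant of the permutation action on $\mathbb C^\cT$. This algebra has dimension $r$ and is isomorphic to a direct sum of full matrix algebras. The sum $\tau$ of their traces is a positive functional with $\tau(\id)\le r$ and $\|\Sigma_s\|_\infty\le\tau(\Sigma_s)$. Since $\E\Sigma_s\le\id/(N|\cT|)$, we get $\E\|\Sigma_s\|_\infty\le r/(N|\cT|)$. Also, $\E\sum_Oq_s(O)/p^{\otimes2}(O)\le2MNr$. By Markov's inequality, each $s$ satisfies
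\begin{align}
\|\Sigma_s\|_\infty\le\frac{4r}{N|\cT|}\qquad\text{and}\qquad q_s(O)\le8MNr\,p^{\otimes2}(O)\ \text{ for all }O\label{eq:univ}
\end{align}
with probability at least $1/2$. Fix a codebook in which $M$ secrets satisfy \eqref{eq:univ}, and keep these secrets.

For a uniform $\pi$, the function $\pi\xi_s$ has mean $p$ and satisfies \eqref{eq:var} with $\nu=\gamma$ and $\kappa^2=4r\gamma/N$. Permutations act unitarily on the outputs and fix $\bar\rho_\cB$, so $\pi\xi_s$ and $\xi_s$ have the same leakage. The security bound follows from Lemma~\ref{lem:cover} with $\sigma=\psi_\cB^{\otimes n}$.

The set $\cA$ applies the pretty good measurement for all $2MN$ codewords. Let $T_{\mathbf u}$ be the projector onto the support of $(\rho_\cA^{\mathbf u}-t\psi_\cA^{\otimes n})_+$. The function $\Tr[T_{\mathbf u}\rho_\cA^{\mathbf u'}]$ is nonnegative and constant on orbits. By Lemma~\ref{lem:pack} and \eqref{eq:univ}, the error of $s$ is at most
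\begin{align}
\Tr[(\id-T_{\mathbf u})\rho_\cA^{\mathbf u}]+8MNr\Tr[T_{\mathbf u}\bar\rho_\cA]\le\err(\rho_\cA^{\mathbf u},t\psi_\cA^{\otimes n}),
\end{align}
as claimed.
\end{IEEEproof}

Let $\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_j\mu_j|f_j\rangle\langle f_j|$ be spectral decompositions of states, with the support of $\rho$ contained in that of $\sigma$. Their Nussbaum--Szko{\l}a variable \cite{ns} is $Z=\log(\lambda_i/\mu_j)$, where $(i,j)$ has probability $\lambda_i|\langle e_i|f_j\rangle|^2$. The next lemma follows from the arguments of \cite{li,ns}, which we include.

\begin{lemma}\label{lem:ns}
For $t,\gamma>0$ and $n\ge1$,
\begin{align}
\err(\rho,t\sigma)\le\Pr[Z<\log(nt)]+\frac1n,\qquad\Tr(\rho-\gamma\sigma)_+\le\Pr[Z>\log(\gamma/n)]+\frac1n.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $Q_i$ project onto the $f_j$ with $\mu_j\le\lambda_i/(nt)$, and let $T$ project onto the span of the vectors $Q_ie_i$. Then $\Tr[(\id-T)\rho]\le\sum_i\lambda_i\|(\id-Q_i)e_i\|^2=\Pr[Z<\log(nt)]$. Orthonormalize the vectors in order of increasing $\lambda_i$. The $i$th resulting vector, if nonzero, lies in the range of $Q_i$. So $\Tr[T\sigma]\le\sum_i\lambda_i/(nt)=1/(nt)$, which proves the first bound.

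For any projector $T$,
\begin{align}
\Tr[(\id-T)\rho]+\gamma\Tr[T\sigma]&=\sum_{i,j}\big(\lambda_i|\langle e_i|(\id-T)|f_j\rangle|^2+\gamma\mu_j|\langle e_i|T|f_j\rangle|^2\big)\nonumber\\
&\ge\sum_{i,j:\lambda_i>0}\frac{\lambda_i\gamma\mu_j}{\lambda_i+\gamma\mu_j}|\langle e_i|f_j\rangle|^2,
\end{align}
by the Cauchy--Schwarz inequality. Thus $\Tr(\rho-\gamma\sigma)_+\le\E[2^Z/(\gamma+2^Z)]$, which implies the second bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:second}]
All constants below depend only on $k$, $\epsilon$, and $\delta$. Fix $\cD$, and let $Z$ be the variable of the pair $(\rho_\cD^{\mathbf u},\psi_\cD^{\otimes n})$. It is a sum of $n$ independent variables $Z_i$, with mean $nI(U;Y_\cD)$ and variance $v=nV_\cD$.

Since $P(u)\ge1/n$, we have $\rho_\cD^u\le n\psi_\cD$. Hence $\E2^{Z_i}=\Tr[(\rho_\cD^{u_i})^2\psi_\cD^{-1}]\le n$, while $\E2^{-Z_i}\le1$. By Jensen's inequality, $\tilde Z_i\triangleq Z_i-\E Z_i$ satisfies $\E2^{|\tilde Z_i|}\le(n+1)^2$. Choose $\beta=O(\log n)$ with $\beta\ge1$ such that $x^3\le(n+1)^{-3}2^x$ for all $x\ge\beta$. Splitting at $|\tilde Z_i|=\beta$ gives
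\begin{align}
v\le n\beta^2+1,\qquad\sum_i\E|\tilde Z_i|^3\le\beta v+1.\label{eq:mom}
\end{align}
For $n$ below any constant $n_0$, the right side of \eqref{eq:second} is thus negative once $c$ is large. So we may assume that $n\ge n_0$.

We claim that there is a constant $C$ such that, for $q\in\{\epsilon,\delta\}$ and either sign,
\begin{align}
\Pr\big[\pm(Z-\E Z)<\sqrt v\,\Phi^{-1}(q)-C\beta\big]\le q-2/n.\label{eq:quant}
\end{align}
Take $n_0\ge8/q$. If $\sqrt v\ge8\beta/q$, then by \eqref{eq:mom} the error in the Berry--Esseen theorem is at most $2\beta/\sqrt v$. So the bound in \eqref{eq:quant} holds at the point $\sqrt v\,\Phi^{-1}(q')$, where $q'=q-2/n-2\beta/\sqrt v\ge q/2$. Since $\Phi^{-1}$ is Lipschitz on $[q/2,q]$, this point is within $O(\sqrt v/n+\beta)=O(\beta)$ of $\sqrt v\,\Phi^{-1}(q)$. If $\sqrt v<8\beta/q$, Chebyshev's inequality bounds the probability by $q/2$ for large $C$. This proves \eqref{eq:quant}.

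Let $I_1$ and $I_2$ be the minimum and the maximum in \eqref{eq:second}, and set
\begin{align}
\log t=nI_1-C\beta-\log n,\qquad\log\gamma=nI_2+C\beta+\log n.
\end{align}
By Lemma~\ref{lem:ns} and \eqref{eq:quant}, $\err(\rho_\cA^{\mathbf u},t\psi_\cA^{\otimes n})\le\epsilon$ for all $\cA\in\bA$, and $\Tr(\rho_\cB^{\mathbf u}-\gamma\psi_\cB^{\otimes n})_+\le\delta-1/n$ for all $\cB\in\bB$. The latter forces $\gamma\ge1-\delta$. Take $N=\lceil n^2r\gamma\rceil=O(n^2r\gamma)$ and $M=\lfloor t/(8Nr(n+1)^k)\rfloor$. If $M\ge1$, Lemma~\ref{lem:univ} gives a strongly $(\epsilon,\delta)$-good code with $\log M\ge n(I_1-I_2)-O(\log n)$. If $M=0$, then $n(I_1-I_2)\le O(\log n)$, and \eqref{eq:second} holds trivially.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:entropy}}\label{app:cor}
If $\tilde\rho$ is $\mu$-close to a state $\rho$, then every test $T$ satisfies
\begin{align}
\Tr[T\rho]\le2\Tr[T\tilde\rho]+2\mu^2.\label{eq:close}
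\end{align}
Indeed, write $\Tr[T\rho]=\sin^2\varphi$ and $\Tr[T\tilde\rho]=\sin^2\tilde\varphi$, with angles in $[0,\pi/2]$. Monotonicity of the fidelity gives $\cos(\varphi-\tilde\varphi)\ge\sqrt{1-\mu^2}$. Hence $\sin\varphi\le\sin\tilde\varphi+\mu$, and \eqref{eq:close} follows.

Let $\mu=\sqrt\epsilon/4$, let $h_0$ and $h_1$ be the minimum and the maximum in \eqref{eq:cor}, and put $\gamma=2^{1-h_0}$. By \eqref{eq:close}, for each $\cB\in\bB$ there is a state $\sigma$ with
\begin{align}
\sum_x\Tr\big(P_X(x)W_\cB^x-\gamma\sigma\big)_+\le2\mu^2=\epsilon/8.\label{eq:hmin}
\end{align}
In particular, $\sum_x(P_X(x)-\gamma)_+\le\epsilon/8$, so $z\triangleq\sum_x\min\{P_X(x),\gamma\}\ge7/8$. We apply Lemma~\ref{lem:code}(i) with $U=X$, restricted to the support of $P_X$, and with
\begin{align}
P(x)=\frac{\min\{P_X(x),\gamma\}}z,\quad\nu(x)=\frac\gamma{zP(x)}\ge\nu_0=1,\quad\kappa=\frac\epsilon9,\quad M=\big\lfloor\epsilon^42^{h_0-h_1-11}\big\rfloor.
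\end{align}
Here $M=\lfloor2^{R+1}\rfloor\ge2^R\ge\log K$, as required. By \eqref{eq:hmin}, $\bar\delta\le\epsilon/(8z)\le\epsilon/7$.

To bound $\bar\epsilon$, fix $\cA\in\bA$, and let $\psi_{XY_\cA}$ and $\psi_{Y_\cA}$ be the marginals of the state in the corollary. Let $\tilde\rho$ attain $H_{\max}^\mu(X|Y_\cA)_\psi$, and put $t=M\gamma/(z\kappa^2)$. Then
\begin{align}
\sum_xP(x)\,\err\big(W_\cA^x,M\kappa^{-2}\nu(x)\psi_\cA\big)
&\overset{(a)}\le\frac1z\,\err\big(\psi_{XY_\cA},t\,\id_X\otimes\psi_{Y_\cA}\big)\\
&\overset{(b)}\le\frac1z\Big(2\mu^2+\err\big(2\tilde\rho,t\,\id_X\otimes\psi_{Y_\cA}\big)\Big)\\
&\overset{(c)}\le\frac\epsilon7+\frac{\sqrt{2t\,2^{h_1}}}z\le\frac\epsilon7+\frac{22}\epsilon\sqrt{M2^{h_1-h_0}}\le\frac\epsilon7+\frac\epsilon2,
\end{align}
where $(a)$ uses $P\le P_X/z$ and hence $\psi_\cA\le\psi_{Y_\cA}/z$, $(b)$ uses \eqref{eq:close}, and $(c)$ uses $\err(A,B)\le\Tr[\sqrt A\sqrt B]\le\|\sqrt A\sqrt B\|_1$ \cite{audenaert}. Therefore $\bar\epsilon+3\kappa\le\epsilon$ and $\bar\delta+3\kappa\le\epsilon/2$, which proves the corollary.

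\end{document}
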